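# A Quadratic Lower Bound for Deterministic Methods on Regularized Equations with Ill-Conditioned Monotone Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ be self-adjoint and positive definite with condition number at most $\kappa$, let $B$ be $L_b$-Lipschitz, and let the pair $(A,B)$ be monotone. We study the equation $B(x)+\epsilon x=0$ and put $Q=L_b/\epsilon$. If $A=I$, or if $B$ is affine, $O(Q)$ evaluations of $B$ per digit of accuracy suffice. We prove that in general every deterministic method, even one that knows $A$, needs order $Q\min\{Q,\ln(4\kappa)/\ln Q\}$ evaluations per digit, provided that $Q\ge 10^6$ and the dimension may grow with the number of evaluations. This bound is sharp up to a factor $O(\ln Q)$. For $\kappa\ge Q^Q$ it has order $Q^2$ and is attained by the plain regularized forward scheme.

**Keywords:** Regularized dynamical systems, monotone pairs, oracle complexity, lower bounds.

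**2010 Mathematics Subject Classification:** 47H05, 65K15, 68Q17.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $B:\mathcal H\to\mathcal H$ be $L_b$-Lipschitz. We consider the problem

$$\text{Find } x\in\mathcal H \text{ such that } B(x)=0, \tag{1}$$

whose solution set is denoted by $Z(B)$, and its Tikhonov regularization with parameter $\epsilon>0$,

$$\text{Find } x_\epsilon\in\mathcal H \text{ such that } B(x_\epsilon)+\epsilon x_\epsilon=0. \tag{2}$$

Monotonicity is understood in the following generalized sense.

**Definition 1.1.** [13] The pair $(A,B)$ is *monotone* if $\langle B(u)-B(v),Au-Av\rangle\ge0$ for all $u,v\in\mathcal H$. □

Algorithms for monotone pairs are developed in [1, 7, 8]. Hai and Hai [6] treat a linear, self-adjoint and positive definite $A$. They prove strong convergence for the system

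$$x'(t)=-\beta(t)[B(x(t))+\varepsilon(t)F(x(t))] \tag{3}$$

and for its discretization

$$y(n+1)=y(n)-s(n)[B(y(n))+\epsilon(n)F(y(n))], \tag{4}$$

where $F$ is a regularization operator, for instance $F=I$. They also extend rate estimates of Boţ and Nguyen [2] to (3), and leave rates in discrete time for future research. Our aim is to determine how good discrete rates can be.

Fix $F=I$, $\beta\equiv1$ and a constant parameter $\epsilon$, and put $Q=L_b/\epsilon$. The flow (3) contracts like $e^{-\epsilon t}$, so steps of length about $1/L_b$ ought to gain one digit every $O(Q)$ evaluations of $B$. When $A=I$, the scheme (4) with a constant step needs order $Q^2$ evaluations per digit. The extragradient method recovers the order $Q$ [16], and this is optimal [12, 18]. A similar gap occurs for Problem (1). Anchored forward steps have the residual bound $O(n^{-1/2})$ [3], while anchored extragradient steps have the bound $O(n^{-1})$ [9, 17].

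One might expect the same acceleration for pairs, since $B$ is monotone in the inner product $\langle A\cdot,\cdot\rangle$. However, the Lipschitz condition refers to the original norm. We show that this mismatch can cancel the whole gain. Let $\kappa$ bound the condition number of $A$, and put

$$\Lambda(Q,\kappa)=Q\min\Big\{Q,\ \frac{\ln(4\kappa)}{\ln Q}\Big\}. \tag{5}$$

After the preparations of Section 2, we prove the following.

- Theorem 3.6 is the main result. For $Q\ge10^6$, every deterministic method needs order $\Lambda(Q,\kappa)$ evaluations per digit for (2). The method may know $A$, query arbitrary points and keep unlimited memory. The dimension of the example grows linearly with the number of evaluations.
- Corollary 3.7 transfers this bound to the residual of Problem (1), measured in the norm induced by $A$.
- Section 4 shows that Theorem 3.6 is sharp up to $O(\ln Q)$. For $\kappa\ge Q^Q$ it is sharp up to a constant, and (4) with a suitable constant step is optimal in order.

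Section 5 compares three special cases.

The closest earlier lower bounds are those for $A=I$ [11, 12, 18]. We know of none for monotone pairs that exceeds them. A different mismatch, between the feasible set and the norm of the Lipschitz condition, is studied in [10]. The usual hard instances are affine, and Example 5.2 shows that affine operators cannot prove Theorem 3.6.

We use instead a cascade of nonlinear nonexpansive maps, whose existence follows from duality on the tree of possible moves of the method. Two tools are borrowed. The passage between operators and Gram matrices comes from performance estimation [4, 14]. The choice of new directions orthogonal to past queries is the resisting oracle of [11, 12]. The new step is the capacity estimate in Lemma 3.4.

## 2. Preliminaries

This section fixes the model and collects some elementary potential theory on trees.

### 2.1. Monotone pairs and deterministic methods

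**Assumption 2.1.** The operator $A$ is linear and self-adjoint, and $\lambda\|x\|^2\le\langle Ax,x\rangle\le\kappa\lambda\|x\|^2$ for some $\lambda>0$ and all $x\in\mathcal H$.

**Assumption 2.2.** The pair $(A,B)$ is monotone, $B$ is $L_b$-Lipschitz for $\|\cdot\|$, and $Z(B)\ne\emptyset$.

These are the hypotheses on $A$ and $B$ in the convergence theorems of [6]. Write $\|x\|_A^2=\langle Ax,x\rangle$. The operator $B+\epsilon I$ is $\epsilon$-strongly monotone for $\langle A\cdot,\cdot\rangle$. Hence $x_\epsilon$ exists, is unique, and

$$\|B(x)+\epsilon x\|_A\ge\epsilon\|x-x_\epsilon\|_A\quad\forall x\in\mathcal H. \tag{6}$$

**Definition 2.3.** A *deterministic method with $n$ evaluations* produces points $y(1),\dots,y(n+1)$, where $y(t)$ is an arbitrary function of $B(y(1)),\dots,B(y(t-1))$. These functions may depend on $\mathcal H$, $A$, $L_b$, $\epsilon$ and $n$. The output is $\hat x=y(n+1)$. □

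We say that $\Lambda$ *evaluations per digit* suffice if an error at most $Me^{-n/\Lambda}$ can be guaranteed whenever $\|x_\epsilon\|_A\le1$, with $M$ independent of $n$, $B$ and the dimension. Since $M$ may depend on $\lambda$ and $\kappa$, this notion is the same for both norms.

### 2.2. Dirichlet forms on trees

Let $\mathcal V$ be a finite tree with root $o$. We write $\mu\prec\nu$ if $\mu$ is a proper ancestor of $\nu$, and $\mathcal V_\nu$ for the set consisting of $\nu$ and its descendants. The indicator of $\nu$ is $e_\nu$. A nonempty set $S$ is *initial* if it contains the ancestors of its elements. Then $S^+$ denotes $S$ together with all children of its elements.

**Definition 2.4.** A *Dirichlet form* is a quadratic form on $\mathbb R^{\mathcal V}$ of the type

$$\mathcal E(Y)=\sum_{\mu\prec\nu}\omega_{\mu\nu}\big(Y(\mu)-Y(\nu)\big)^2+\sum_\nu\omega_\nu Y(\nu)^2,\qquad \omega_{\mu\nu},\omega_\nu\ge0 .$$

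Its *pivots* and *capacities* are

$$d_\nu=\min\{\mathcal E(Y):Y(\nu)=1,\ Y=0\text{ off }\mathcal V_\nu\},\qquad \operatorname{cap}(S)=\min\{\mathcal E(Y):Y=1\text{ on }S\}.\quad\square$$

Truncation to $[0,1]$ does not increase $\mathcal E$, so both minima are attained by functions with values in $[0,1]$. Fix such a minimizer $h_\nu$ for $d_\nu$. With $\mathcal E(\cdot,\cdot)$ the associated bilinear form, put $g_\nu=\mathcal E(\mathbf 1,h_\nu)/\sqrt{d_\nu}$ if $d_\nu>0$, and $g_\nu=0$ otherwise.

**Lemma 2.5.** *Let $S$ be an initial set. Then (i)–(iv) hold.*

*(i) The functions $h_\nu$ form an $\mathcal E$-orthogonal basis of $\mathbb R^{\mathcal V}$.*

*(ii) $\operatorname{cap}(S)=\sum_{\nu\in S}g_\nu^2$.*

*(iii) $0\le g_\nu\le\sqrt{d_\nu}$.*

*(iv) If the nodes of $Z\subset S$ are pairwise incomparable, then $\sum_{\nu\in Z}g_\nu\sqrt{d_\nu}\le\operatorname{cap}(S)$.*

*Proof.* (i) The family is triangular with unit diagonal, so it is a basis. By minimality, $h_\nu$ is orthogonal to every function supported on $\mathcal V_\nu\setminus\{\nu\}$. If $\mu$ and $\nu$ are incomparable, no term of $\mathcal E$ involves both $\mathcal V_\mu$ and $\mathcal V_\nu$.

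(ii) The functions vanishing on $S$ are spanned by the $h_\nu$ with $\nu\notin S$. The capacity is the squared $\mathcal E$-distance from $\mathbf 1$ to this span.

(iii) We have $\mathcal E(\mathbf 1,h_\nu)=\sum_\mu\omega_\mu h_\nu(\mu)\ge0$. Let $\chi$ be the indicator of $\mathcal V_\nu$. Then $\chi-h_\nu$ is orthogonal to $h_\nu$, so

$$d_\nu=\mathcal E(\chi,h_\nu)=\mathcal E(\mathbf 1,h_\nu)+\sum_{\mu'\prec\nu\preceq\mu}\omega_{\mu'\mu}h_\nu(\mu)\ge\mathcal E(\mathbf 1,h_\nu).$$

(iv) Let $U$, with values in $[0,1]$, realize $\operatorname{cap}(S)$. For $\mu\notin S$, minimality gives $\mathcal E(U,e_\mu)=0$. For $\mu\in S$, we have $\mathcal E(U,e_\mu)\ge0$ because $U(\mu)=1=\max U$. Hence $\mathcal E(U,Y)\ge0$ for all $Y\ge0$, and $\mathcal E(U,\mathbf 1)=\operatorname{cap}(S)$.

The function $\mathbf 1-U$ vanishes on $S$, so it is orthogonal to $h_\nu$ for $\nu\in S$. Since $\sum_{\nu\in Z}h_\nu\le\mathbf 1$, we get

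$$\sum_{\nu\in Z}g_\nu\sqrt{d_\nu}=\sum_{\nu\in Z}\mathcal E(U,h_\nu)\le\mathcal E(U,\mathbf 1).\qquad\square$$

**Definition 2.6.** A linear operator $H$ on $\mathbb R^{\mathcal V}$ is *causal* if $(HY)(o)=Y(o)$ and, for $\nu\ne o$,

$$(HY)(\nu)=\sum_{\mu\prec\nu}\alpha_{\nu\mu}Y(\mu),\qquad \alpha_{\nu\mu}\in\mathbb R,\quad\sum_{\mu\prec\nu}\alpha_{\nu\mu}=1.\qquad\square$$

**Remark 2.7.** Let $H$ be causal. If $Y=1$ on an initial set $S$, then $HY=1$ on $S^+$. If $\nu\ne o$ and $Y$ is supported on $\mathcal V_\nu$, then $HY$ is supported on $\mathcal V_\nu\setminus\{\nu\}$. □

## 3. Convergence rates from the lower-bound perspective

We first describe the operators that serve as examples. We then prove the capacity estimate and convert it into a strategy against an arbitrary method.

### 3.1. A family of monotone pairs

On a product of $K$ Euclidean spaces, with elements $x=(x_1,\dots,x_K)$, put

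$$|x|^2=\sum_{k=1}^K|x_k|^2,\qquad\|x\|^2=\sum_{k=1}^K4^{1-k}|x_k|^2,\qquad(Ax)_k=4^{k-1}x_k. \tag{7}$$

We regard $\|\cdot\|$ as the original norm. Then $\|x\|_A=|x|$, and Assumption 2.1 holds whenever $\kappa\ge4^{K-1}$.

**Definition 3.1.** Let $0<q<1$ and $\mathcal X=(\mathbb R^r\times\mathbb R^r)^K$, and write $x_k=(a_k,b_k)$. A *cascade* is a map $\Phi:\mathcal X\to\mathcal X$ whose components $\Phi_k(x)=(u_k,v_k)$ are computed successively by

$$(u_{k+1},v_k)=\Psi_k(u_k-a_k,\ qa_k,\ qb_{k+1}),\qquad k=0,\dots,K. \tag{8}$$

Here the maps $\Psi_k$ are nonexpansive for the Euclidean norms, and entries with index $0$ or $K+1$ are omitted. □

**Lemma 3.2.** *A cascade $\Phi$ is $24$-Lipschitz for $\|\cdot\|$. The operator $G=I-\Phi$ is $\frac{1-q^2}2$-strongly monotone for $\langle A\cdot,\cdot\rangle$.*

*Proof.* Let $\Delta$ denote increments between two points. Summing the squared nonexpansiveness inequalities for (8) gives

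$$|\Delta\Phi|^2\le\sum_k|\Delta u_k-\Delta a_k|^2+q^2|\Delta x|^2\le|\Delta G|^2+q^2|\Delta x|^2 .$$

Therefore

$$2\langle A\Delta G,\Delta x\rangle=|\Delta x|^2+|\Delta G|^2-|\Delta\Phi|^2\ge(1-q^2)|\Delta x|^2.$$

Let $\psi_k$ be the norm of the increment of the left side of (8), with $\psi_{-1}=0$. Then $\psi_k\le\psi_{k-1}+2|\Delta x_k|+|\Delta x_{k+1}|$, and so

$$2^{-k}|\Delta\Phi_k|\le2^{-k}(\psi_{k-1}+\psi_k)\le6\sum_{j\le k+1}2^{j-k}\,2^{-j}|\Delta x_j| .$$

Since $\sum_{i\le1}2^i=4$, Young's convolution inequality yields $\|\Delta\Phi\|\le24\|\Delta x\|$. □

### 3.2. Growth of capacities

**Assumption 3.3.** The integers $T,K$ and the number $q\in(0,1)$ satisfy $T\ge10^4$, $1\le K\le T$ and $q^{-2T}\le T$. We put

$$m=\Big\lfloor\frac{KT}{700\ln T}\Big\rfloor .$$

In particular, $1\le m\le T^2$ and $q^{-4}\le2$.

The forms in the next lemma will arise as the multipliers in a hypothetical proof of fast convergence on cascades. The idea is as follows. Each pivot decreases with $k$, while by Lemma 2.5 only pivots in a band of polynomial width matter. For some $k$, the pivots in this band must therefore be almost unchanged, and this forces slow progress.

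**Lemma 3.4.** *Let Assumption 3.3 hold. Let all leaves of $\mathcal V$ have depth $N\ge1$, and let $\pi$ be a probability distribution on the leaves. Let $H_1,\dots,H_K$ be causal operators and $\mathcal E_0,\dots,\mathcal E_K$ Dirichlet forms such that, for all $Y$ and $1\le k\le K$,*

$$\mathcal E_k(Y-H_kY)+q^2\mathcal E_k(H_kY)\le\mathcal E_{k-1}(Y), \tag{9}$$

$$q^2\mathcal E_{k-1}(H_kY)\le\mathcal E_k(Y), \tag{10}$$

$$\sum_{\nu\text{ leaf}}\pi(\nu)Y(\nu)^2\le\mathcal E_0(Y). \tag{11}$$

*Then $\mathcal E_0(e_o)\ge T^{-7\lceil N/m\rceil}$.*

*Proof.* For any node $\nu$, let $\pi(\nu)$ be the mass of the leaves in $\mathcal V_\nu$. An index $k$ marks the objects associated with $\mathcal E_k$. By (9), (10) and Remark 2.7, every initial set $S$ satisfies

$$\operatorname{cap}_k(S^+)\le q^{-2}\operatorname{cap}_{k-1}(S),\qquad\operatorname{cap}_{k-1}(S^+)\le q^{-2}\operatorname{cap}_k(S).$$

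Capacities increase with the set, and $q^{-2K}\le T$. Hence

$$\operatorname{cap}_j(S)\le T\operatorname{cap}_k(S),\qquad\operatorname{cap}_k(S^+)\le2\operatorname{cap}_k(S)\qquad(0\le j,k\le K). \tag{12}$$

By (11), $\operatorname{cap}_0(\mathcal V)\ge1$. Thus (12) shows that all these capacities are positive.

For $\nu\ne o$, the function $h_{k-1,\nu}-H_kh_{k-1,\nu}$ is admissible in the definition of $d_{k,\nu}$. So (9) gives

$$q^2\mathcal E_k(H_kh_{k-1,\nu})\le d_{k-1,\nu}-d_{k,\nu}. \tag{13}$$

In particular, $d_{k,\nu}$ is nonincreasing in $k$.

**Claim:** Let $S$ be an initial set whose nodes have depth at most $t<N$, and whose nodes of depth $t$ have total mass $p>0$. Put $t'=\min\{t+m,N\}$. Then there is an initial set $S'$, with nodes of depth at most $t'$, whose nodes of depth $t'$ have total mass at least $p/2$, and

$$\operatorname{cap}_0(S')\le10T^6\operatorname{cap}_0(S).$$

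Granting the claim, apply it $j=\lceil N/m\rceil$ times, starting from $\{o\}$. By (11), the last set has $\operatorname{cap}_0\ge2^{-j}$. Hence

$$\mathcal E_0(e_o)\ge\operatorname{cap}_0(\{o\})\ge(20T^6)^{-j}\ge T^{-7j},$$

as required. We prove the claim in four steps.

*Step 1. Choice of $k$.* Let $\mathcal D$ consist of the nodes of depths $t+1,\dots,t'$ whose ancestor of depth $t$ lies in $S$. Put

$$c=T\operatorname{cap}_0(S),\qquad\rho_\nu=\frac{c\,\pi(\nu)}{mp}\quad(\nu\in\mathcal D),$$

so that $\sum_{\nu\in\mathcal D}\rho_\nu\le c$. For a given $k\in\{1,\dots,K\}$, call $\nu\in\mathcal D$ *low* if $d_{k-1,\nu}\le\rho_\nu$, *high* if $d_{k-1,\nu}>T^{14}\rho_\nu$, and *middle* otherwise. Set $\tau_{k,\nu}=1-d_{k,\nu}/d_{k-1,\nu}$ for middle nodes, and $\tau_{k,\nu}=0$ for the others.

For fixed $\nu$, the indices $k$ for which $\nu$ is middle are consecutive. Bound $\tau_{k,\nu}$ by $1$ for the last of them, and by $\ln(d_{k-1,\nu}/d_{k,\nu})$ for the rest. Telescoping gives $\sum_k\tau_{k,\nu}\le1+14\ln T\le15\ln T$. Consequently some $k$ satisfies

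$$\sum_{\nu\in\mathcal D}\pi(\nu)\tau_{k,\nu}\le\frac{15\,mp\ln T}K\le\frac{Tp}{44}. \tag{14}$$

Fix this $k$. Write $\tau_\nu=\tau_{k,\nu}$, and let $d_\nu,g_\nu,h_\nu$ refer to $\mathcal E_{k-1}$.

*Step 2. Definition of $S'$.* For $\nu\in\mathcal D$ put $\Gamma(\nu)=\sum_{\mu\in\mathcal D,\ \mu\preceq\nu}\tau_\mu$. Call $\nu$ *exceptional* if it is high and $g_\nu^2>\rho_\nu$. Let $S'$ consist of $S$ and of all $\nu\in\mathcal D$ such that $\Gamma(\nu)\le T/11$ and no node $\mu\preceq\nu$ is exceptional. This set is initial.

Let $\mathcal M$ be the set of middle nodes in $S'\setminus S$. Every other node of $S'\setminus S$ has $g_\nu^2\le\rho_\nu$. For low nodes this follows from Lemma 2.5(iii), and for high nodes from the definition of $S'$. With Lemma 2.5(ii) and (12), we obtain

$$\sum_{\nu\in S'\setminus\mathcal M}g_\nu^2\le\operatorname{cap}_{k-1}(S)+c\le2c. \tag{15}$$

*Step 3. The capacity of $S'$.* Put $P=q^2H_k^2$. By (10) and (9),

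$$\mathcal E_{k-1}(PY)\le q^2\mathcal E_k(H_kY)\le\mathcal E_{k-1}(Y). \tag{16}$$

Thus $P$ induces a contraction on the quotient of $\mathbb R^{\mathcal V}$ by the kernel of $\mathcal E_{k-1}$. Let $(P_{\mu\nu})$ be its matrix in the orthonormal basis $\{h_\nu/\sqrt{d_\nu}:d_\nu>0\}$. It has three properties.

- By Remark 2.7, $P_{\mu\nu}=0$ unless $\nu\prec\mu$ or $\nu=\mu=o$.
- Since $P\mathbf 1=q^2\mathbf 1$, we have $Pg=q^2g$.
- By (16) and (13), $\sum_\mu P_{\mu\nu}^2\le\tau_\nu$ for $\nu\in\mathcal M$.

Let $R$ be the principal submatrix indexed by $\mathcal M$. It is also a contraction. For a vector $y$, the entry of $R^Ty$ at $\nu$, where $R^T$ is the $T$-th power, is a sum over chains $\nu_0\prec\dots\prec\nu_T=\nu$ in $\mathcal M$. Only chains with $\tau_{\nu_i}>0$ for all $i<T$ contribute. The Cauchy–Schwarz inequality gives

$$(R^Ty)_\nu^2\le\Big(\sum_{\text{chains}}\prod_{i<T}\tau_{\nu_i}\Big)\Big(\sum_{\text{chains}}y_{\nu_0}^2\prod_{i<T}\frac{P_{\nu_{i+1}\nu_i}^2}{\tau_{\nu_i}}\Big).$$

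The first factor is at most $\Gamma(\nu)^T/T!\le(e/11)^T\le4^{-T}$. By the third property, the sum of the second factor over $\nu$ is at most $|y|^2$. Hence $R^T$ has norm at most $2^{-T}$.

Let $\bar g$ be the restriction of $g$ to $\mathcal M$. All ancestors of nodes in $\mathcal M$ lie in $S'$. The first two properties and (15) therefore give

$$\bar g=q^{-2}(R\bar g+w)\quad\text{with}\quad|w|^2\le2c .$$

Iterating this identity $T$ times yields $|\bar g|\le T2^{-T}|\bar g|+T^2|w|$, so $|\bar g|\le2T^2|w|$. Together with (15), this proves

$$\operatorname{cap}_{k-1}(S')\le2c+8T^4c\le10T^4c. \tag{17}$$

By (12), $\operatorname{cap}_0(S')\le10T^6\operatorname{cap}_0(S)$.

*Step 4. The mass of $S'$.* Let $Z$ be the set of exceptional nodes whose parent lies in $S'$. These nodes are pairwise incomparable and belong to $(S')^+$. Each satisfies

$$g_\nu\sqrt{d_\nu}\ge T^7\rho_\nu\ge T^5c\,\pi(\nu)/p.$$

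Lemma 2.5(iv), (12) and (17) give $\sum_{\nu\in Z}\pi(\nu)\le20p/T\le p/4$.

The left side of (14) equals the sum of $\pi(\nu)\Gamma(\nu)$ over the nodes of $\mathcal D$ of depth $t'$. By Markov's inequality, those with $\Gamma(\nu)>T/11$ have total mass at most $p/4$. Every other node of $\mathcal D\setminus S'$ of depth $t'$ lies in $\mathcal V_\mu$ for some $\mu\in Z$. So mass at least $p/2$ remains, and the claim follows. □

### 3.3. A strategy for the answers

Fix $N\ge1$ and take $\mathcal X=(\mathbb R^{N+1}\times\mathbb R^{N+1})^K$. A *move* at time $t\in\{1,\dots,N\}$ is a real array $\alpha(t)=(\alpha_{ki}(t))$, with $1\le k\le K$ and $0\le i<t$, such that $\sum_i\alpha_{ki}(t)=1$ for each $k$. Given vectors $\varphi(0),\dots,\varphi(t-1)\in\mathcal X$, the move selects the point $\xi(t)$ with blocks

$$\xi_k(t)=\sum_{i<t}\alpha_{ki}(t)\varphi_k(i). \tag{18}$$

**Lemma 3.5.** *Let Assumption 3.3 hold, and put $\vartheta=(1-q^2)T^{-7\lceil N/m\rceil}$. There is a rule for choosing $\varphi(0),\dots,\varphi(N)$, with $\varphi(t)$ depending only on $\alpha(1),\dots,\alpha(t)$, such that (i) and (ii) hold for every sequence of moves.*

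*(i) $|\varphi(0)|\le1$ and $|\xi(N)|^2\ge\vartheta$.*

*(ii) Some casc$ade $\Phi$ satisfies $\Phi(0)=0$ and $\Phi(\xi(t))=\varphi(t)$ for $1\le t\le N$.*

*Proof.* Sequences of at most $N$ moves form an infinitely branching tree, whose root is the empty sequence. We first work on a finite subtree $\mathcal V$ with all leaves at depth $N$. By (18), the moves define causal operators $H_k$ on $\mathbb R^{\mathcal V}$.

We look for positive semidefinite matrices $U_k,V_k$ indexed by $\mathcal V$, for $1\le k\le K$. They will be the Gram matrices of the two halves $u_k,v_k$ of $\varphi_k$. For $0\le k\le K$ put

$$D_k=(I-H_k)U_k(I-H_k)^*+q^2H_kU_kH_k^*+q^2H_{k+1}V_{k+1}H_{k+1}^*-U_{k+1}-V_k,$$

omitting terms with index $0$ or $K+1$. This is the Gram matrix of the inputs in (8) minus that of the outputs. Let $\mathcal F$ consist of the vectors $e_\nu$ and the vectors $e_\nu-e_\mu$ with $\mu\prec\nu$. Consider the system

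$$\begin{cases}f^*D_kf\ge0,& f\in\mathcal F,\ 1\le k\le K,\\ f^*D_0f\ge-(1-q^2)f(o)^2,& f\in\mathcal F,\\ D_0(\nu,\nu)\ge\vartheta,&\nu\text{ a leaf}.\end{cases} \tag{19}$$

**Claim:** For every $\eta\in(0,1]$, the system (19) is solvable after all its right sides are lowered by $\eta$.

Suppose not. The vectors of left sides form a convex cone, which misses the open orthant defined by the lowered right sides. By separation, there are multipliers $\omega_{k,f}\ge0$ and $\pi(\nu)\ge0$, not all zero, with two properties. The weighted sum of the left sides is nonpositive for all $U_k,V_k$. The weighted sum of the lowered right sides is nonnegative, so that of the original right sides is positive.

Define Dirichlet forms by $\mathcal E_k(Y)=\sum_f\omega_{k,f}(f^*Y)^2$, adding $\sum_\nu\pi(\nu)Y(\nu)^2$ when $k=0$. The second property reads

$$(1-q^2)\mathcal E_0(e_o)<\vartheta\sum_\nu\pi(\nu).$$

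So we may normalize $\pi$ to a probability distribution, and (11) holds. In the first property, the choice $U_k=YY^*$ with all other matrices zero gives (9). The choice $V_k=YY^*$ gives (10). Lemma 3.4 now yields $(1-q^2)\mathcal E_0(e_o)\ge\vartheta$. This contradiction proves the claim.

We pass to the full tree by compactness. Each constraint involves only entries along one branch. Summing the lowered constraints with $f=e_o$ over $k$ gives

$$(1-q^2)\sum_k\big(U_k(o,o)+V_k(o,o)\big)\le1-q^2+(K+1)\eta. \tag{20}$$

The constraints with $f=e_\nu$ then bound $U_{k+1}(\nu,\nu)$ and $V_k(\nu,\nu)$, by induction on the depth of $\nu$ and, at a fixed node, on $k$. These bounds depend only on the moves leading to $\nu$. By positive semidefiniteness, the entries indexed by comparable nodes therefore lie in fixed compact intervals.

Consider the product of these intervals over the full tree. For each $\eta$ and each finite family of branches, the points that give positive semidefinite matrices and satisfy the lowered constraints along those branches form a closed set. By the claim, these sets have the finite intersection property. Tychonoff's theorem provides one family of entries that is positive semidefinite and satisfies (19) along every branch.

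As the moves arrive, choose $u_k(t),v_k(t)\in\mathbb R^{N+1}$ successively with these Gram matrices. This is possible because each family has only $N+1$ members. The bound $|\varphi(0)|\le1$ is (20) with $\eta=0$.

Write $\xi_k(t)=(a_k(t),b_k(t))$. The last line of (19) gives $q^2|b_1(N)|^2\ge\vartheta$, which completes (i). For each $k$, the first two lines show that the assignments

$$0\mapsto0,\qquad\big(u_k(t)-a_k(t),\,qa_k(t),\,qb_{k+1}(t)\big)\mapsto\big(u_{k+1}(t),v_k(t)\big)\quad(1\le t\le N)$$

define a nonexpansive map on a finite set. By Kirszbraun's theorem [5], it extends to a nonexpansive map $\Psi_k$ on the whole space. Induction on $k$ in (8) gives (ii). □

### 3.4. The lower bound

**Theorem 3.6.** *There is an absolute constant $C>0$ with the following property. Let $L_b,\epsilon>0$ satisfy $Q=L_b/\epsilon\ge10^6$, and let $\kappa\ge1$ and $n\ge0$. There are a space $\mathcal H$ of dimension at most $(3n+5)\log_4(4\kappa)$ and an operator $A$ satisfying Assumption 2.1 such that, for every deterministic method with $n$ evaluations, some $B$ satisfying Assumption 2.2 has*

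$$\|x_\epsilon\|_A\le1,\qquad\|\hat x-x_\epsilon\|_A\ge Q^{-5}\exp\Big(-\frac{Cn}{\Lambda(Q,\kappa)}\Big). \tag{21}$$

*Proof.* After multiplying $B$ and $\epsilon$ by a constant, we may assume that $L_b=25$. Put

$$q^2=1-\frac{100}Q,\qquad T=\Big\lfloor\frac{Q\ln Q}{400}\Big\rfloor,\qquad K=\min\{T,\lfloor\log_4(4\kappa)\rfloor\},\qquad N=n+1 .$$

Then $T\ge10^4$ and $q^{-2T}\le e^{200T/Q}\le\sqrt Q\le T$, so Assumption 3.3 holds. Let $\mathcal H=(\mathbb R^{3N+2})^K$, with the norms and the operator $A$ of (7).

We answer the method using the rule of Lemma 3.5. At the same time we build linear isometries $J_k:\mathbb R^{2N+2}\to\mathbb R^{3N+2}$, and we write $J$ for the block-diagonal map that they form.

When $y(t)$ is produced, $J_k$ has been defined on $\operatorname{span}\{\varphi_k(i)-\varphi_k(0):i<t\}$. The projection of $y_k(t)$ onto its current range equals $J_k(\xi_k(t)-\varphi_k(0))$ for some affine combination (18). Take the coefficients as the move $\alpha(t)$, and obtain $\varphi(t)$ from the rule.

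If $\varphi_k(t)-\varphi_k(0)$ is outside the current domain, extend $J_k$ isometrically to it. Use a new direction orthogonal to the current range and to $y_k(1),\dots,y_k(t)$. For $t\le n$, give the answer

$$(1-\epsilon)y(t)-J(\varphi(t)-\varphi(0)). \tag{22}$$

After time $N$, extend each $J_k$ to all of $\mathbb R^{2N+2}$, again with directions orthogonal to all $y_k(t)$. The dimension $3N+2$ leaves enough room. By construction,

$$\varphi(0)+J^*y(t)=\xi(t)\qquad(1\le t\le N). \tag{23}$$

Let $\Phi$ be the cascade of Lemma 3.5(ii), and define

$$\tilde\Phi(y)=J\big(\Phi(\varphi(0)+J^*y)-\varphi(0)\big),\qquad B=(1-\epsilon)I-\tilde\Phi .$$

By (23), the answers (22) are the values $B(y(t))$. The map $J$ is an isometry for both norms in (7), so Lemma 3.2 shows that $B$ is $25$-Lipschitz.

The operator $I-\tilde\Phi$ is the orthogonal direct sum of a translated copy of $I-\Phi$ and the identity on the complement of the range of $J$. It is therefore strongly monotone for $\langle A\cdot,\cdot\rangle$ with constant $(1-q^2)/2=2\epsilon$. Hence $B$ is itself strongly monotone in this inner product, and Assumption 2.2 holds.

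Since $\Phi(0)=0$, the zero of $B+\epsilon I=I-\tilde\Phi$ is $x_\epsilon=-J\varphi(0)$. Lemma 3.5(i) and (23) give $\|x_\epsilon\|_A\le1$ and

$$\|\hat x-x_\epsilon\|_A\ge|J^*(y(N)-x_\epsilon)|=|\xi(N)|\ge Q^{-1/2}T^{-7/2}\exp\Big(-\frac{7n\ln T}{2m}\Big).$$

Finally, $T\le Q^{9/7}$, so the prefactor is at least $Q^{-5}$. Moreover,

$$m\ge\frac{KT}{1400\ln T},\qquad T\ge\frac{Q\ln Q}{800},\qquad K\ge\min\Big\{T,\frac{\ln(4\kappa)}3\Big\}.$$

Thus $m/\ln T$ is at least an absolute constant times $\Lambda(Q,\kappa)$, and (21) follows. □

In this example $\lambda=1$. In the original norm we therefore have $\|x_\epsilon\|\le1$, and (21) holds with the additional factor $\kappa^{-1/2}$. Since $\Lambda(Q,\kappa)$ does not depend on $n$, the theorem bounds the number of evaluations per digit in either norm.

### 3.5. The residual of the unregularized problem

**Corollary 3.7.** *Fix $\kappa\ge1$, $L_b>0$, $0<\delta\le10^{-7}$ and $n$. Suppose that, for every finite-dimensional $\mathcal H$ and every $A$ satisfying Assumption 2.1, some deterministic method with $n$ evaluations guarantees $\|B(\hat x)\|_A\le\delta L_b$ whenever $B$ satisfies Assumption 2.2 and has a zero $z$ with $\|z\|_A\le1$. Then, for an absolute constant $c>0$,*

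$$n\ge\frac c\delta\min\Big\{\frac1\delta,\ \frac{\ln(4\kappa)}{\ln(1/\delta)}\Big\}.$$

*Proof.* Let $B$ satisfy Assumption 2.2 with constant $L_b/2$. Put $\epsilon=2\delta L_b$ and $G=B+\epsilon I$, so that $Q=1/(4\delta)$.

If $\|x-x_\epsilon\|_A\le r$, the given method applies to $y\mapsto r^{-1}G(x+ry)$. By (6), it produces a point within $r/2$ of $x_\epsilon$. After $j$ restarts, we have a method with $jn$ evaluations and error at most $2^{-j}$.

Theorem 3.6 gives $2^{-j}\ge Q^{-5}\exp(-Cjn/\Lambda(Q,\kappa))$. Letting $j\to\infty$ yields $Cn\ge\Lambda(Q,\kappa)\ln2$. □

## 4. Convergence rates from the upper-bound perspective

The purpose of this section is to check the sharpness of Theorem 3.6 using standard methods. We measure the error in the intermediate norms $\|x\|_\theta^2=\langle A^\theta x,x\rangle$, $0\le\theta\le1$, for which

$$\lambda^{1-\theta}\|x\|_\theta^2\le\|x\|_A^2\le(\kappa\lambda)^{1-\theta}\|x\|_\theta^2. \tag{24}$$

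The argument is an instance of Stein's interpolation of analytic families [15].

**Lemma 4.1.** *Let Assumptions 2.1 and 2.2 hold. For $\sigma>0$ put $\theta=1-\frac2\pi\arctan(\sigma L_b)$. Then $I-\sigma B$ is $\sqrt{1+\sigma^2L_b^2}$-Lipschitz for $\|\cdot\|_\theta$.*

*Proof.* Normalize $L_b=1$.

*Case 1. The dimension is finite.* By mollification, it suffices to treat a matrix $M$ with $\|M\|\le1$ and $\langle Mx,Ax\rangle\ge0$ for all $x$. By continuity, we may assume $\|M\|<1$.

Complexify. On the strip $0\le\operatorname{Re}\zeta\le1$, put $M_\zeta=A^{\zeta/2}MA^{-\zeta/2}$ and $b=\tan(\pi\zeta/4)$. Since $|b|\le1$, the function

$$W(\zeta)=(M_\zeta-bI)(I+bM_\zeta)^{-1}$$

is bounded and analytic. We have

$$\|x+bM_\zeta x\|^2-\|M_\zeta x-bx\|^2=(1-|b|^2)(\|x\|^2-\|M_\zeta x\|^2)+4\operatorname{Re}b\,\operatorname{Re}\langle M_\zeta x,x\rangle. \tag{25}$$

If $\operatorname{Re}\zeta=0$, then $\operatorname{Re}b=0$ and $\|M_\zeta\|<1$. If $\operatorname{Re}\zeta=1$, then $|b|=1$, $\operatorname{Re}b>0$ and $\operatorname{Re}\langle M_\zeta x,x\rangle\ge0$. So (25) is nonnegative on both lines, and $\|W\|\le1$ there.

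By the three-lines theorem, $\|W(\theta)\|\le1$, so (25) is nonnegative at $\zeta=\theta$. At this point $2b/(1-b^2)=\tan(\pi\theta/2)=1/\sigma$. Therefore

$$2\langle A^\theta Mx,x\rangle\ge\sigma(\|Mx\|_\theta^2-\|x\|_\theta^2).$$

Expanding $\|x-\sigma Mx\|_\theta^2$ gives the assertion.

*Case 2. The dimension is arbitrary.* Choose $A'$ satisfying Assumption 2.1, with finite spectrum and $\|A'-A\|\le\eta$. With $B'=B+(\eta/\lambda)I$, the pair $(A',B')$ is monotone. Any points $u,v,B'(u),B'(v)$ lie in a finite-dimensional $A'$-invariant subspace. Apply Case 1, which does not use the existence of a zero, to the compression of $B'$ to that subspace. Then let $\eta\to0$. □

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold, and let $\epsilon>0$.*

*(i) The scheme (4) with $F=I$, $\epsilon(n)=\epsilon$ and $s(n)=\epsilon/(L_b^2+\epsilon^2)$ satisfies*

$$\|y(n)-x_\epsilon\|_A\le\kappa^{1/(\pi Q)}(1+Q^{-2})^{-n/2}\|y(0)-x_\epsilon\|_A .$$

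*(ii) The operator $B$ is $4L_b\ln(4\kappa)$-Lipschitz for $\|\cdot\|_A$. For $Q\ge1$, the extragradient method solves (2) with $O(Q\ln(4\kappa))$ evaluations per digit.*

*Proof.* (i) The iteration map equals $(1+Q^{-2})^{-1}(I-\sigma B)$ with $\sigma L_b=1/Q$, and it fixes $x_\epsilon$. By Lemma 4.1, it contracts $\|\cdot\|_\theta$ by the factor $(1+Q^{-2})^{-1/2}$. Since $1-\theta\le2/(\pi Q)$, the estimate follows from (24).

(ii) Take $\sigma L_b=1/\ln(4\kappa)\le1$. By Lemma 4.1, $B$ is $(1+\sqrt2)/\sigma$-Lipschitz for $\|\cdot\|_\theta$. Passing to $\|\cdot\|_A$ costs the factor $\kappa^{(1-\theta)/2}\le e^{1/\pi}$, which proves the first assertion.

For the second, recall the classical estimate (see [16]). Let $G$ be $\mu$-strongly monotone and $\ell$-Lipschitz in some Hilbert norm, with zero $z$. With $\eta=1/(4\ell)$, the steps $y=x-\eta G(x)$ and $x^+=x-\eta G(y)$ satisfy

$$\|x^+-z\|^2\le\|x-z\|^2-2\eta\mu\|y-z\|^2-\tfrac{15}{16}\|y-x\|^2\le\Big(1-\frac\mu{4\ell}\Big)\|x-z\|^2. \tag{26}$$

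Apply this to $G=B+\epsilon I$ in the norm $\|\cdot\|_A$. □

**Remark 4.3.** For $Q\ge10^6$, Theorems 3.6 and 4.2 place the optimal number of evaluations per digit, among deterministic methods, between absolute constant multiples of

$$Q\min\Big\{Q,\frac{\ln(4\kappa)}{\ln Q}\Big\}\qquad\text{and}\qquad Q\min\{Q,\ln(4\kappa)\}.$$

For Problem (1), the fast extragradient method [9] has residual $O(\ell\|y(0)-z\|/n)$ on monotone $\ell$-Lipschitz operators. By Theorem 4.2(ii), it meets the guarantee of Corollary 3.7 with $O(\delta^{-1}\ln(4\kappa))$ evaluations. That corollary is thus sharp up to $O(\ln(1/\delta))$ when $\ln\kappa\le\delta^{-1}\ln(1/\delta)$. □

## 5. Examples

The following cases show that the quadratic cost requires both an ill-conditioned $A$ and a nonlinear $B$.

**Example 5.1.** (*The case $A=I$.*) By (26), $O(Q)$ evaluations per digit suffice. By Theorem 4.2(ii), the same holds whenever $\kappa$ stays bounded. □

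**Example 5.2.** (*The case of an affine $B$.*) Here $O(Q)$ evaluations per digit suffice for every $\kappa$. Let $M$ be the linear part of $B+\epsilon I$, and put $\ell=L_b+\epsilon$.

The spectrum of $M$ lies inside $\Omega=\{\zeta:\operatorname{Re}\zeta\ge\epsilon/2,\ |\zeta|\le2\ell\}$. On $\partial\Omega$ the resolvent has norm at most $2\sqrt\kappa/\epsilon$. This follows from monotonicity on the straight part, and from $\|M\|\le\ell$ on the circular part.

An extragradient step of length $\eta=1/(8\ell)$ multiplies the error by $p(M)$, where $p(\zeta)=1-\eta\zeta+\eta^2\zeta^2$. Applying (26) to multiplication by $\zeta$ gives $|p(\zeta)|^2\le1-\epsilon/(16\ell)$ on $\Omega$. Cauchy's formula now yields

$$\|p(M)^j\|\le4\sqrt\kappa\,(Q+1)\Big(1-\frac1{16(Q+1)}\Big)^{j/2}.$$

So for affine operators $\kappa$ enters only through the prefactor. □

**Example 5.3.** (*The case $\kappa=Q^Q$, $Q\ge10^6$.*) Now $\Lambda(Q,\kappa)=Q^2$. Consider instances with $\|x_\epsilon\|_A\le1$. For every deterministic method with $n$ evaluations, one of them has

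$$\|\hat x-x_\epsilon\|_A\ge Q^{-5}e^{-Cn/Q^2}.$$

On all of them, the scheme of Theorem 4.2(i), started at $0$, has

$$\|y(n)-x_\epsilon\|_A\le Q^{1/\pi}e^{-n/(4Q^2)}.$$

The flow (3) still contracts like $e^{-\epsilon t}$, and its vector field is $(L_b+\epsilon)$-Lipschitz. Nevertheless, no deterministic discretization can reproduce this decay with $O(L_bt)$ evaluations. □

## 6. Conclusion

Monotone pairs behave like monotone operators in continuous time, but they can be much more expensive in discrete time. For deterministic methods in unrestricted dimension, and for $Q\ge10^6$, we have determined the cost of the regularized equation up to a factor $O(\ln Q)$. When $\kappa\ge Q^Q$ the cost is of exact order $Q^2$ per digit. In that regime the scheme (4) of [6], with the constant parameters of Theorem 4.2(i), cannot be improved in order by extrapolation, memory, preconditioning or a different regularization operator.

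Two questions remain open: whether the factor $\ln Q$ in Remark 4.3 can be removed for smaller $\kappa$, and whether the lower bound holds for randomized methods. The strategy of Lemma 3.5 reacts to the queries, so our proof does not cover them.

## References

[1] S. Adly, M. G. Cojocaru, B. K. Le: *State-dependent sweeping processes: asymptotic behavior and algorithmic approaches*, J. Optim. Theory Appl. 202/2 (2024) 932–948.

[2] R. I. Boţ, D.-K. Nguyen: *Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals*, arXiv: 2406.00852 (2024).

[3] Y. Cai, W. Zheng: *Last-iterate convergence of anchored gradient descent*, arXiv: 2604.12235 (2026).

[4] Y. Drori, M. Teboulle: *Performance of first-order methods for smooth convex minimization: a novel approach*, Math. Program. 145 (2014) 451–482.

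[5] M. D. Kirszbraun: *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math. 22 (1934) 77–108.

[6] P. V. Hai, T. N. Hai: *Regularized dynamical systems for finding zeros of generalized monotone operators*, J. Convex Analysis (2027), doi: 10.68381/jca34023.

[7] B. K. Le, M. N. Dao, M. Théra: *Solving non-monotone inclusions using monotonicity of pairs of operators*, arXiv: 2501.13637 (2025).

[8] B. K. Le, Z. Mazgouri, M. Théra: *Splitting algorithms using pairs monotonicity to solve the sum of two non-monotone operators problem*, arXiv: 2609.27974 (2026).

[9] S. Lee, D. Kim: *Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems*, Adv. Neural Inf. Process. Syst. 34 (2021).

[10] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh: *The complexity of convex optimization with mismatched geometry*, arXiv: 2609.32910 (2026).

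[11] A. S. Nemirovsky: *Information-based complexity of linear operator equations*, J. Complexity 8 (1992) 153–175.

[12] A. S. Nemirovsky, D. B. Yudin: *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York (1983).

[13] J.-S. Pang, J.-C. Yao: *On a generalization of a normal map and equation*, SIAM J. Control Optim. 33/1 (1995) 168–184.

[14] E. K. Ryu, A. B. Taylor, C. Bergeling, P. Giselsson: *Operator splitting performance estimation: tight contraction factors and optimal parameter selection*, SIAM J. Optim. 30/3 (2020) 2251–2271.

[15] E. M. Stein: *Interpolation of linear operators*, Trans. Amer. Math. Soc. 83 (1956) 482–492.

[16] P. Tseng: *On linear convergence of iterative methods for the variational inequality problem*, J. Comput. Appl. Math. 60 (1995) 237–252.

[17] T. Yoon, E. K. Ryu: *Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm*, Proc. 38th Int. Conf. on Machine Learning (2021).

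[18] J. Zhang, M. Hong, S. Zhang: *On lower iteration complexity bounds for the convex concave saddle point problems*, Math. Program. 194 (2022) 901–935.
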